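\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Approximate Locality on Jordan State Spaces\\ and on Transitive State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study regret functions, generated by bounded lower semicontinuous convex functions, that are local at pure states up to an error $\eps$. On the state space of a Euclidean Jordan algebra of rank $r\geq3$ the generator is within $O(\eps\ln r)$ of a multiple of the entropy plus an affine function, and this order is optimal. On any other convex body that has three jointly orthogonal pure states and a symmetry group transitive on pure states, the generator is affine up to $\eps$ times a constant depending on the body. Under the same symmetry, an unbounded regret that agrees on all orthogonal pairs up to bounded terms already forces a Jordan algebra. An example shows that some condition on the body is needed to obtain the entropy, even when $\eps=0$.
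\end{abstract}

\section{Introduction}

Entropy can be singled out by the demand that a decision maker should ignore irrelevant information. In an application this demand will only be met approximately, so one may ask how much of the conclusion survives a small error. There are two conclusions at stake, the formula for the entropy and the shape of the state space. We shall treat both.

In statistics the demand is called locality, and it leads to the logarithmic score \cite{McCarthy}. Jiao et al.\ \cite{Jiao} showed that on alphabets with at least three letters a Bregman divergence that satisfies sufficiency is a multiple of information divergence. Harremo\"es \cite{H16} formulated locality on general convex sets. His main theorem states that a local regret function on a set with three orthogonal states is generated by a multiple of the entropy. For Jordan algebras of rank at least three it appears again in \cite{H17} and \cite[Theorem 4]{H20}. All these results assume exact equalities.

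In the foundations of quantum theory the aim is to derive the state space. It was conjectured in \cite{H16} that a local regret function and a transitive symmetry group lead to a Jordan algebra. Sets of rank two are studied in \cite{Spin}. Barnum and Hilgert \cite{BH} obtained Jordan algebras from spectrality and transitivity on all lists of perfectly distinguishable pure states of a given length. In \cite{BUW} transitivity on pure states is combined with homogeneity of the cone.

The stability of functional equations goes back to Hyers \cite{Hyers}. For the equations that characterize the entropies of degree $\alpha\neq1$ it is surveyed in \cite{Gselmann}, where the constants diverge as $\alpha$ approaches the Shannon case.

Our main result is Theorem \ref{thm:main}. Let the regret generated by a bounded lower semicontinuous convex function $F$ be local up to $\eps$ at the pure states. On a Jordan state space of rank $r\geq3$ we find $c\geq0$ and an affine function $g$ with
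\[
|F+cH-g|\leq K\eps\ln r ,
\]
where $H$ is the entropy and $K$ is an absolute constant. The factor $\ln r$ is needed on every such space. If the state space is transitive and has three jointly orthogonal pure states but is not a Jordan state space, then $|F-g|\leq K_C\eps$, with a constant that depends on the set and that we do not estimate. For these transitive sets an approximate hypothesis therefore gives an exact algebraic structure, and $\eps=0$ gives back both the theorem and the conjecture of \cite{H16}. Theorem \ref{thm:bounded} shows that the error need not even be small if the regret is unbounded and is compared across all orthogonal pairs.

We do not claim the entropy formula for arbitrary convex sets. Example \ref{ex:pillow} shows that in this generality it fails already for $\eps=0$, so the statement in \cite{H16} needs an extra hypothesis.

\section{Orthogonality in transitive sets}

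Throughout, $C$ is a compact convex set of finite positive dimension. Its points are \emph{states}, its extreme points are \emph{pure states}, and a \emph{test} is an affine function with values in $[0,1]$. A \emph{Jordan state space} is a set affinely isomorphic to the positive elements of trace 1 in a Euclidean Jordan algebra.

\begin{definition}
States $x$ and $y$ are \emph{orthogonal}, written $x\perp y$, if some face containing both carries a test with value 0 at $x$ and value 1 at $y$ \cite{H16}. The set of states orthogonal to $x$ is denoted $x^\perp$. Pure states $s_1,\dots,s_n$ are \emph{jointly orthogonal} if each is orthogonal to every mixture of the others. The set $C$ is \emph{transitive} if its affine symmetries act transitively on the pure states. It is \emph{complemented} if for every pure state $x$ there is a test $e_x$ on $C$ with $e_x(x)=1$ and $e_x=0$ on $x^\perp$.
\end{definition}

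We will often use the following observation. If a non-constant affine function on a face has its minimum at $x$, then all its maximizers lie in $x^\perp$, and likewise with minimum and maximum interchanged. In particular, a relative boundary point of a face is orthogonal to some pure state of that face.

The first lemma, which needs no symmetry, extracts a test from the boundary behavior of a concave function.

\begin{lemma}\label{lem:test}
Let $E:C\to\mathbb R$ be concave and let $y$ be a boundary point of $C$. Let $\varphi$ be bounded and concave on $(0,1)$, with one-sided derivatives tending to $+\infty$ at 0. Assume that for every $z\perp y$
\[
E\bigl(y+t(z-y)\bigr)=E(y)+\varphi(t)+O(t)\qquad(t\to0),
\]
where the implied constant may depend on $z$. Then some test on $C$ vanishes at $y$ and equals 1 on $y^\perp$.
\end{lemma}

\begin{proof}
Assume that $y=0$, that $E(0)=0$ and that $C$ spans the ambient space. Let $T$ be the cone generated by $C$, let $T^\circ$ be its interior, and put
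\[
U=\{v\in T: E(tv)\geq\varphi(t)-O(t)\text{ as }t\to0\}.
\]
This set is convex and contains $y^\perp$. If $z\perp y$ and $\theta>1$ then $z/\theta\notin U$, because $(\varphi(t)-\varphi(t/\theta))/t\to\infty$. Moreover $U+T\subseteq U$. Indeed, if $v\in U$ and $w/k\in C$ with $k>0$, then
\[
E(t(v+w))\geq(1-kt)\,E\Bigl(\frac{tv}{1-kt}\Bigr)+kt\,E(w/k)\geq\varphi(t)-O(t),
\]
since $\varphi$ is bounded and increases near 0. It follows that
\[
n(v)=\sup\{\theta>0:v/\theta\in U\}
\]
is a positively homogeneous and superadditive function from $T^\circ$ to $(0,\infty]$, and that $n\leq1$ on $y^\perp\cap T^\circ$.

Let $m$ be any finite, positive, concave and positively homogeneous function on $T^\circ$ with $m\leq\alpha$ on $C\cap T^\circ$. Separate $C$ from the open convex set $\{m>\alpha\}$. The latter contains all large multiples of each point of $T^\circ$, so the separating functional is non-negative on $T$. After normalization we obtain
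\begin{equation}\label{eq:sep}
\text{a linear }e\text{ with }0\leq e\leq1\text{ on }C\text{ and }e\geq1\text{ on the closure of }\{m>\alpha\}.
\end{equation}

First take $m(v)=\min\{n(v),R\operatorname{dist}(v,\partial T)\}$ with $R>0$. This function is continuous and tends to 0 at $\partial T$, so it attains its maximum $\alpha$ over $C\cap T^\circ$ at some point $z$. By (\ref{eq:sep}) there is a test with $e(0)=0$ and $e(z)=1$. Hence $z\perp y$ and $\alpha\leq1$. Letting $R\to\infty$ gives $n\leq1$ on $C\cap T^\circ$, so $n$ is finite.

Now apply (\ref{eq:sep}) with $m=n$ and $\alpha=1$. For $z\perp y$ and $w\in T^\circ$, convexity of $U$ gives $n(z+w)\geq1+n(w)>1$. Letting $w\to0$ gives $e(z)=1$.
\end{proof}

For the rest of this section $C$ is transitive and complemented. Its symmetry group $G$ is compact. We place the barycenter at 0 and choose an invariant inner product for which the set $M$ of pure states lies on the unit sphere. As an orbit of a compact linear group, $M$ is a compact smooth manifold and a real algebraic set. For $x\in M$ the set $x^\perp=\{e_x=0\}$ is a face. A \emph{frame} of a face is a maximal family of pairwise orthogonal pure states in it. Frames are finite and affinely independent, because $e_{s_i}(s_j)=\delta_{ij}$.

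\begin{lemma}\label{lem:ball}
If $x$ is a pure state of a face $L$ and $L\cap x^\perp$ is a single point, then $L$ is a Euclidean ball.
\end{lemma}

\begin{proof}
We may assume $\dim L\geq2$. If $x$ belonged to a proper face $L'\neq\{x\}$ of $L$, then $x$ would be orthogonal to a state of $L'$ and also to a state of $L\setminus L'$. Hence no segment in the relative boundary $\partial L$ ends at $x$.

Put $d=\operatorname{dist}(x,x^\perp)>0$. By transitivity every face with more than one point has diameter at least $d$. Suppose that mixed states $y_k\in\partial L$ converge to $x$. The smallest face containing $y_k$ has a point $z_k$ with $|z_k-x|\geq d/2$. A subsequence of the segments $[y_k,z_k]$ converges to a segment in $\partial L$ ending at $x$, which is impossible.

Thus a neighborhood of $x$ in $\partial L$ consists of pure states. It is then an open part of the sphere in which the affine hull of $L$ meets the unit sphere. Since $M$ is algebraic it contains this whole sphere.
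\end{proof}

The next lemma provides a spectral theorem of the kind studied by Alfsen and Shultz \cite{AS}.

\begin{lemma}\label{lem:spec}
Let $L$ be a face and let $a\geq0$ be affine on $L$. The following statements hold on $L$.
\begin{enumerate}
\item[(i)] If $a$ has its maximum at the pure state $x$, then $a\geq a(x)e_x$.
\item[(ii)] We have $a=\sum a(s_i)e_{s_i}$ for pure states $s_i\in L$ that are orthogonal to each other and to all zeros of $a$.
\item[(iii)] A test that equals 1 at pairwise orthogonal pure states $t_j$ dominates $\sum e_{t_j}$. If the $t_j$ form a frame of $L$, then $\sum e_{t_j}=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume first that (i) holds on $L$. Choose a pure maximizer $s_1$ of $a$ and subtract $a(s_1)e_{s_1}$. The remainder is non-negative and vanishes at $s_1$ and at the zeros of $a$. Unless it is zero, its maximizers are orthogonal to all these points, and we repeat. The process stops and gives (ii). For (iii), choose the $t_j$ as the first maximizers, and for the last claim use the test 1.

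Call a test on $L$ an \emph{indicator} of the pure state $x$ if it equals 1 at $x$ and vanishes on $L\cap x^\perp$. The process above stops after the step $s_1=x$ for such a test. So (i) also implies that $e_x$ is the only indicator of $x$.

We prove (i) by induction on $\dim L$, the case of a point being trivial. We begin by showing that $x$ has only one indicator on $L$. If $L\cap x^\perp$ is a point this follows from Lemma \ref{lem:ball}. Otherwise $x$ belongs to a frame $s_1,\dots,s_k$ of $L$ with $k\geq3$. For each $j$ the remaining states form a frame of the proper face $L_j=L\cap s_j^\perp$. Choose any indicators on $L$ of these remaining states. Their sum has its minimum 0 at $s_j$, so it has its maximum on $L_j$, where it equals 1 by induction. Hence 1 minus the sum is an indicator of $s_j$.

Fix a point of $L$, and let $\ell_i$ be the length of the interval of values that the indicators of $s_i$ take there. We have shown that $\ell_j\geq\sum_{i\neq j}\ell_i$ for every $j$. Since $k\geq3$, all $\ell_i$ vanish, which is the uniqueness.

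Now let $a$ and $x$ be as in (i). By induction $a=\sum a(t_i)e_{t_i}$ on $L\cap x^\perp$, with pure states $t_i$ in this face. The function $a'=a-\sum a(t_i)e_{t_i}$ on $L$ satisfies $a'\leq a$ with equality at $x$. So it has its maximum at $x$ and its minimum on $L\cap x^\perp$, where it vanishes. By uniqueness of the indicator, $a'=a(x)e_x$.
\end{proof}

Since $e_x$ is unique, the map $x\mapsto e_x$ is equivariant under $G$ and therefore continuous. By (iii) the frames of a face form a compact set.

By (ii) and (iii), every affine function on a face can be written as $a=\sum a_ie_{s_i}$ for a frame of that face. We say that the frame \emph{diagonalizes} $a$. The \emph{spectral tests} $P_\lambda=\sum_{a_i=\lambda}e_{s_i}$ do not depend on the frame. Indeed, for $\lambda=\max a$ the test $P_\lambda$ equals 1 exactly at the maximizers of $a$, so by (iii) the tests obtained from two frames dominate each other. Then subtract a large multiple of $P_\lambda$ and repeat.

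Let $A$ be the space of affine functions on $C$. We regard states as elements of the dual space $A^*$. Statement (i) applied to the test $(1+\langle x,\cdot\rangle)/2$ gives
\begin{equation}\label{eq:quad}
1-e_x(y)\geq\tfrac14|y-x|^2\qquad(x,y\in M).
\end{equation}
Hence $e_x$ equals 1 only at $x$, and the Hessian $\gamma_x$ of $1-e_x$ at $x$ is an inner product on the tangent space $T_xM$.

\begin{lemma}\label{lem:hess}
A pure state $x$ is a critical point of $a\in A$ on $M$ if and only if it belongs to a frame of $C$ that diagonalizes $a$. If $s\perp x$ is pure, then $B=\{e_x+e_s=1\}$ is a ball with antipodal points $x$ and $s$, and the Hessian of $e_s$ at $x$ is represented, with respect to $\gamma_x$, by the orthogonal projection onto $T_x\partial B$.
\end{lemma}

\begin{proof}
Each test of a frame has an extremum at each member of the frame, which gives one implication. Conversely, let $x$ be critical. By (\ref{eq:quad}) the function $a-a(x)+k(1-e_x)$ is non-negative for large $k$, and it vanishes at $x$. Apply Lemma \ref{lem:spec}(ii) to it, and extend the resulting states together with $x$ to a frame. This frame diagonalizes $a$. In particular one of the spectral tests of $a$ equals 1 at $x$.

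The set $B$ is a face with $B\cap x^\perp=\{s\}$, so it is a ball by Lemma \ref{lem:ball}, and $x$ and $s$ are antipodal. Let $S$ be the operator representing the Hessian of $e_s$. By the Morse lemma there are coordinates $\xi\in T_xM$ near $x$ in which $1-e_x=\gamma_x(\xi,\xi)/2$. On the unit sphere of $\gamma_x$ the functions $I_\delta(\xi)=2e_s(\delta\xi)/\delta^2$ form a smooth family with $I_0(\xi)=\gamma_x(S\xi,\xi)$.

For small $\delta>0$, a critical point of $I_\delta$ corresponds to a point $y\in M$ with $0<e_x(y)<1$ that is critical for $e_s+\theta e_x$ for some multiplier $\theta$. One spectral test of this function equals 1 at $y$. That test must contain the term $e_x$ and at least one other term. So either $\theta=1$ and $y\in B$, or $\theta=0$ and $e_s(y)=0$. Thus the only possible critical values of $I_\delta$ are 1 and 0.

We now use the Lyapunov--Schmidt reduction from bifurcation theory \cite{Rabinowitz}. The unit sphere $\Sigma$ of the eigenspace for an eigenvalue $\lambda$ of $S$ is a non-degenerate critical manifold of $I_0$. In a tubular neighborhood of $\Sigma$, the implicit function theorem gives graphs $\Sigma_\delta$ converging to $\Sigma$ on which the derivative of $I_\delta$ along the fibers vanishes. The maximum and the minimum of $I_\delta$ on $\Sigma_\delta$ are therefore critical values of $I_\delta$, and both tend to $\lambda$. Hence $\lambda\in\{0,1\}$.

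If $\lambda=1$, then $I_\delta=1$ on $\Sigma_\delta$ for small $\delta$. This means $\delta\Sigma_\delta\subseteq\partial B$, so $\Sigma\subseteq T_x\partial B$. Conversely, $e_s=1-e_x$ on $\partial B$, so the projection $S$ fixes $T_x\partial B$.
\end{proof}

\begin{theorem}\label{thm:jordan}
A transitive and complemented set is a Jordan state space.
\end{theorem}

The use of the Laplacian in the last part of the proof is borrowed from the work of M\"unzner \cite{Munzner} and Terng \cite{Terng} on isoparametric submanifolds.

\begin{proof}
For a frame $(s_i)$ of $C$ and $i\neq j$, let $B_{ij}$ be the ball and $S_{ij}$ the projection on $T_{s_i}M$ that Lemma \ref{lem:hess} assigns to $s_i$ and $s_j$. For fixed $i$ these projections add up to the identity, so their ranges are mutually orthogonal. For $b\in A$ put
\[
w_{ij}(b)=|S_{ij}\nabla b(s_i)|^2,\qquad q_x(b)=b(x)^2+\tfrac12|\nabla b(x)|^2,
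\]
with gradients and norms taken on $M$ with respect to $\gamma$. The reflection of $B_{ij}$ in its center interchanges $e_{s_i}$ and $e_{s_j}$ and turns $b$ into a constant minus $b$. Therefore $w_{ij}=w_{ji}$.

Let $A'$ be the set of functions $a=\sum a_ie_{s_i}$ with distinct coefficients on a frame of $C$. It is dense in $A$. By Lemma \ref{lem:hess} the critical points of such a function are exactly the $s_i$, and $A'$ is the set of functions whose critical points have distinct values. So $A'$ is semialgebraic, and its complement lies in an algebraic hypersurface.

The Hessian of $a\in A'$ at $s_i$ is $\sum_{j\neq i}(a_j-a_i)S_{ij}$, which is invertible. Hence $A'$ is open, and $s_i$ and $a_i$ are locally smooth functions of $a$. Differentiating the equation for a critical point gives
\[
da_i(b)=b(s_i),\qquad d^2a_i(b,b)=\sum_{j\neq i}\frac{w_{ij}(b)}{a_i-a_j}.
\]
For $p_k(a)=\sum a_i^k$ we get $dp_k=k\sum a_i^{k-1}s_i$ on $A'$, and the symmetry of $w_{ij}$ gives
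\begin{equation}\label{eq:power}
d^2p_1=0,\qquad d^2p_2=2\sum q_{s_i},\qquad d^2p_3=6\sum a_iq_{s_i}.
\end{equation}

Next we show that all frames of a face $L$ have the same sum in $A^*$. By the first equation in (\ref{eq:power}), $\sum s_i$ is locally constant on the compact set of frames of $C$, so it takes finitely many values. By Lemma \ref{lem:spec}(iii) the test $\sum e_{s_i}$ on $C$ is the same for all frames of $L$, so one fixed family completes all of them to frames of $C$. Thus the frames of $L$ also have only finitely many sums.

We use induction on $\dim L$. If $\dim L\leq1$ there is only one frame. Otherwise let $a$ be a non-constant affine function on $L$. A frame that diagonalizes $a$ is a union of frames of the proper faces $\{P_\lambda=1\}$ of $L$, so its sum depends only on $a$. The dependence is continuous by compactness. The non-constant functions form a connected set, so the sum is constant. Since every frame of $L$ diagonalizes some non-constant function, the claim follows.

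Consequently, for each continuous $f$, the map $a\mapsto\sum f(a_i)s_i$ is well defined and continuous on all of $A$. So $p_2$, $p_3$ and their gradients extend continuously to $A$. They have locally bounded derivatives outside an algebraic hypersurface. Restricting to lines not contained in the hypersurface shows that they are locally Lipschitz. Hence (\ref{eq:power}) holds in the sense of distributions.

Give $A$ a $G$-invariant inner product. By transitivity the trace of the quadratic form $q_x$ does not depend on $x$. So $\Delta p_2$ is constant, and $\Delta p_3$ is a multiple of the linear function $a\mapsto\sum a(s_i)$. By Weyl's lemma $p_2$ and $p_3$ are smooth, and being homogeneous they are polynomials.

It follows that the injective map $a\mapsto\sum a_is_i$ is linear and that $a\mapsto\sum a_i^2s_i$ is quadratic. Therefore $a\mapsto a^2:=\sum a_i^2e_{s_i}$ is quadratic. Polarization gives a commutative bilinear product on $A$, which is coordinatewise on the span of the tests of any frame. This algebra is power associative with unit 1, and its squares are the non-negative functions, so it is formally real. A finite dimensional, commutative, power associative and formally real algebra is a Euclidean Jordan algebra \cite{JNW}. The normalized positive functionals on $A$ form $C$, and the trace form identifies them with the positive elements of trace 1.
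\end{proof}

\section{Approximately local regret functions}

From now on $F:C\to\mathbb R$ is bounded, convex and lower semicontinuous. This holds when $F$ is the optimal mean payoff in a decision problem with bounded value. Such a function is continuous on every polytope in $C$ \cite[Theorem 10.2]{Rock}. As in \cite{Spin}, the regret of acting according to $\sigma$ when the state is $\rho$ is
\[
D_F(\rho,\sigma)=F(\rho)-F(\sigma)-F'(\sigma;\rho-\sigma),
\]
where $F'$ is the one-sided directional derivative. Differentiability is not assumed.

Put $\eta(t)=-t\ln t$ and $h(t)=\eta(t)+\eta(1-t)$. The entropy $H(\sigma)$ is the infimum of $\sum\eta(p_i)$ over all decompositions $\sigma=\sum p_is_i$ into pure states. In the notation $O(\eps)$ the implied constant is always absolute.

\begin{definition}
Let $\eps\geq0$. The regret function is \emph{$\eps$-local at} $s_0$ if
\[
\bigl|D_F(s_0,ts_0+(1-t)s_1)-D_F(s_0,ts_0+(1-t)s_2)\bigr|\leq\eps
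\]
for all $s_1,s_2\in s_0^\perp$ and $0<t<1$. It is \emph{local} if it is 0-local at every state.
\end{definition}

The order of the arguments is the one used in the proofs of \cite{H16} and in \cite{H20}. For states $x$ and $y$ consider the concave function
\[
J_{x,y}(t)=tF(x)+(1-t)F(y)-F(tx+(1-t)y).
\]
With $J'$ denoting the right derivative we have
\begin{equation}\label{eq:DJ}
D_F(x,tx+(1-t)y)=J_{x,y}(t)+(1-t)J'_{x,y}(t).
\end{equation}
The right side is $(1-t)^2$ times the derivative of $J_{x,y}(t)/(1-t)$. Integration shows that $\eps$-locality at $x$ implies
\begin{equation}\label{eq:J}
|J_{x,y}-J_{x,z}|\leq\eps\qquad(y,z\in x^\perp).
\end{equation}

\begin{example}\label{ex:pillow}
The following set is a version of the triangular pillow of \cite{AS}. Let $C$ consist of the pairs $(p,z)$, where $p$ is a probability vector of length 3 and $|z|\leq(p_1p_2p_3)^{1/4}$. The three vertices of the triangle $z=0$ are jointly orthogonal.

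The bound on $|z|$ is smooth and strictly concave inside the triangle, and it has infinite inward slope at the boundary. Hence the supporting functionals at boundary points of the triangle do not involve $z$, and states orthogonal to such points lie in the triangle. Every other boundary point of $C$ lies in no larger proper face and has exactly one orthogonal state. Interior points have none.

Therefore $F(p,z)=z^2$ generates a local regret function. If $F+cH$ were affine, restriction to an edge of the triangle would give $c=0$, but $F$ is not affine.
\end{example}

\begin{theorem}\label{thm:main}
Assume that $C$ has three jointly orthogonal pure states and that $D_F$ is $\eps$-local at every pure state.
\begin{enumerate}
\item[(a)] If $C$ is a Jordan state space of rank $r$, then there are $c\geq0$ and an affine function $g$ such that $|F+cH-g|\leq K\eps\ln r$ on $C$. Here $K$ is an absolute constant.
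\item[(b)] If $C$ is transitive and is not a Jordan state space, then there is an affine function $g$ such that $|F-g|\leq K_C\eps$ on $C$. Here $K_C$ depends only on $C$.
\end{enumerate}
\end{theorem}

Part (b) is proved in this section and part (a) in the next. Both use the following estimate, which holds on any convex set. Its proof passes through an approximate product rule whose stability was, to our knowledge, first considered by Maksa, Tabor and P\'ales. We include the short argument.

\begin{proposition}\label{prop:simplex}
Let $s_1,\dots,s_n$ be jointly orthogonal with $n\geq3$, and let $D_F$ be $\eps$-local at each of them. Then there is $c\geq0$ such that for all probability vectors $p$, with Shannon entropy $H(p)$,
\begin{equation}\label{eq:simplex}
F\Bigl(\sum p_is_i\Bigr)=\sum p_iF(s_i)-cH(p)+O(\eps)\bigl(1+H(p)\bigr),
\end{equation}
and for all $y\perp s_i$ and $0<t<1$,
\begin{equation}\label{eq:log}
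D_F(s_i,ts_i+(1-t)y)=c\ln(1/t)+O(\eps)/t .
\end{equation}
\end{proposition}

\begin{proof}
Put $E(p)=\sum p_iF(s_i)-F(\sum p_is_i)$. Extend $E$ and $H$ to positively homogeneous functions on $[0,\infty)^n$. Write $|x|=\sum x_i$, and let $\delta_i$ be the unit vectors.

For each $i$ fix some $j\neq i$ and put $J_i=J_{s_i,s_j}$ and
\[
u_i(t)=t\,D_F(s_i,ts_i+(1-t)s_j),\qquad u_i(0)=u_i(1)=0 .
\]
By (\ref{eq:DJ}), $u_i(t)/t$ is the value at 1 of a tangent to $J_i$ at $t$. So it is non-increasing, and $0\leq u_i\leq J_i$. Hence the $u_i$ are bounded, and they are continuous outside a countable set $N\subset(0,1)$.

At an interior point where $E$ is differentiable, $E(p)=\sum_ip_iD_F(s_i,\sum_jp_js_j)$. Locality gives
\begin{equation}\label{eq:sum}
\Bigl|E(p)-\sum u_i(p_i)\Bigr|\leq\eps .
\end{equation}
Such points are dense \cite[Theorem 25.5]{Rock}, so (\ref{eq:sum}) holds whenever no $p_i$ lies in $N$. Given $t\in(0,1)$, we can choose an interior $p$ with $p_i=t$ and all other coordinates outside $N$, because $n\geq3$. Approaching $p$ from both sides shows that the jump of $u_i$ at $t$ is at most $2\eps$. Thus (\ref{eq:sum}) holds with $7\eps$ in place of $\eps$ for every $p$ with at most three non-zero coordinates.

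Let $x_k=0$ and $|x|\leq1$. By (\ref{eq:J}),
\[
E\bigl(x+(1-|x|)\delta_k\bigr)=E(x)+J_k(1-|x|)+O(\eps).
\]
With $v_k(t)=J_k(1-t)-u_k(1-t)$ we obtain
\begin{equation}\label{eq:rec}
\sum u_i(x_i)=E(x)+v_k(|x|)+O(\eps),
\end{equation}
provided that $x$ has at most two non-zero coordinates, or that none of the numbers $x_i$ and $1-|x|$ lies in $N$. The choice $x=t\delta_i$ gives $u_i=v_k+O(\eps)$ for $i\neq k$. Since $n\geq3$, all $u_i$ and $v_k$ are within $O(\eps)$ of $u=u_1$. Hence
\begin{equation}\label{eq:two}
u(a)+u(b)-u(a+b)=E(a\delta_1+b\delta_2)+O(\eps)\qquad(a,b\geq0,\ a+b\leq1).
\end{equation}

We use a standard fact. If $w$ is bounded on $[0,1]$ and $w(a+b)=w(a)+w(b)+O(\eps)$, then $w(a)=aw(1)+O(\eps)$. To see this, assume $w(1)=0$. Then $w(a)=w(2a)/2+O(\eps)$ for $a\leq1/2$, and $w(a)=-w(1-a)+O(\eps)$. So $\sup|w|\leq\frac12\sup|w|+O(\eps)$.

By (\ref{eq:two}) and the homogeneity of $E$, the fact applies to $w(a)=u(ta)-tu(a)$ and gives
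\[
u(ta)=tu(a)+au(t)+O(\eps)\qquad(0\leq a,t\leq1).
\]
Put $c=u(1/2)/\eta(1/2)$. The function $R=u-c\eta$ satisfies the same relation, and $R(1/2)=0$. The fact applied to $w(\tau)=2^\tau R(2^{-\tau})$ gives $R=O(\eps)$ on $[1/2,1]$. The relation $R(t/2)=R(t)/2+O(\eps)$ extends this bound to $[0,1]$. This proves (\ref{eq:log}).

Let $p=x+y$, where $x$ and $y$ are non-zero with disjoint supports. If none of the numbers $p_i$, $|x|$, $|y|$ lies in $N$, then (\ref{eq:sum}) and (\ref{eq:rec}) give
\[
E(p)=E(x)+E(y)+c\eta(|x|)+c\eta(|y|)+O(\eps).
\]
By continuity this holds for all such $x$ and $y$. The function $cH$ satisfies the same identity without error. So $Q=E-cH$ satisfies
\[
Q(x+y)=Q(x)+Q(y)+O(\eps)|x+y|
\]
whenever the supports are disjoint, and $Q(\delta_i)=0$. Split $p$ along the tree of a binary Huffman code. The total weight of the inner nodes is the mean code length, which is at most $1+H(p)/\ln2$. This proves (\ref{eq:simplex}).
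\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
By transitivity every pure state $x$ belongs to a jointly orthogonal triple. Proposition \ref{prop:simplex} and (\ref{eq:J}) give $c(x)\geq0$ with
\begin{equation}\label{eq:profile}
J_{x,y}=c(x)h+O(\eps)\qquad\text{for all }y\perp x .
\end{equation}

Place the barycenter at 0, and let $\kappa>0$ be the largest number with $-\kappa C\subseteq C$. Then $-\kappa C$ touches the boundary of $C$, so some non-zero linear functional has the same minimum on both sets. A pure maximizer $x$ of this functional satisfies $x\perp-\kappa x$. By transitivity this holds for every pure state.

Put $t_0=\kappa/(1+\kappa)$, and let $g\leq F$ be affine with $g(0)=F(0)$. Since $t_0x+(1-t_0)(-\kappa x)=0$, we have
\[
t_0(F-g)(x)\leq J_{x,-\kappa x}(t_0)\leq c(x)+O(\eps).
\]
By convexity,
\begin{equation}\label{eq:center}
0\leq F-g\leq\bigl(\sup\nolimits_xc(x)+O(\eps)\bigr)/t_0\quad\text{on }C .
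\end{equation}

Suppose that no constant $K_C$ exists. After subtracting $g$ and scaling, we get functions $F_k\geq0$ with $F_k(0)=0$ and $\sup F_k=1$ whose regrets are $\eps_k$-local at the pure states, where $\eps_k\to0$. Their constants $c_k(x)$ are uniformly bounded by (\ref{eq:profile}). By (\ref{eq:center}) we have $c_k(x_k)\geq t_0/2$ for suitable pure states $x_k$ and all large $k$. After composing with symmetries we may assume that all $x_k$ equal one state $x$.

By Tychonoff's theorem there is a subnet along which $F_k$ converges pointwise to a convex function $F_\infty$ and $c_k(x)$ converges to some $c>0$. By (\ref{eq:profile}),
\[
F_\infty\bigl(x+t(y-x)\bigr)=(1-t)F_\infty(x)+tF_\infty(y)-ch(t)\qquad(y\perp x).
\]
Lemma \ref{lem:test} requires no continuity, and it applies to $E=-F_\infty$ and $\varphi=ch$ at the point $x$. By transitivity $C$ is complemented. By Theorem \ref{thm:jordan} it is a Jordan state space, contrary to the assumption.
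\end{proof}

Lemma \ref{lem:test} only involves the regret when the true state is given a very small weight. This leads to a result in which neither a small error nor an orthogonal triple is required.

\begin{theorem}\label{thm:bounded}
Assume that there is a function $f$ with $f(t)\to\infty$ as $t\to0$ such that
\[
D_F(z,tz+(1-t)y)=f(t)+O(1)\qquad(t\to0)
\]
for every pure state $y$ and every $z\perp y$, where the bound may depend on $y$ and $z$. Then $C$ is complemented. If $C$ is transitive, it is a Jordan state space.
\end{theorem}

\begin{proof}
Let $\varphi=J_{z_0,y_0}$ for one such pair. By (\ref{eq:DJ}) we have $\varphi'(t)\to\infty$ and $J'_{z,y}=\varphi'+O(1)$ as $t\to0$. Integration gives $J_{z,y}(t)=\varphi(t)+O(t)$. Apply Lemma \ref{lem:test} with $E=-F$ at each pure state, and then Theorem \ref{thm:jordan}.
\end{proof}

On a Jordan state space, information divergence satisfies the hypothesis with $f(t)=\ln(1/t)$ \cite[Proposition 2]{H20}. Among transitive sets the existence of such a regret function therefore characterizes the Jordan state spaces.

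\section{Stability of entropy in Jordan algebras}

Let $C$ be the state space of a Euclidean Jordan algebra of rank $r\geq3$. We use the following standard facts \cite{FK,AS}.

The pure states are the primitive idempotents. Every state is a mixture of a Jordan frame, and Jordan frames are jointly orthogonal. Two orthogonal states are mixtures of disjoint parts of one Jordan frame. The faces are the state spaces of the subalgebras supported by idempotents. A sum of two pure states has rank at most two. The algebra is a direct sum of simple algebras, and every pure state lies in one summand. A simple algebra of rank $m\geq4$ consists of the Hermitian $m\times m$ matrices over $\mathbb D=\mathbb R$, $\mathbb C$ or $\mathbb H$. Finally, $H(\sigma)$ is the Shannon entropy of the spectrum of $\sigma$ \cite[Theorem 2]{H20}.

Proposition \ref{prop:simplex} describes $F$ on each frame, and the problem is to find one affine function that serves all frames. For this we use Gaussian sums as in Kwapie\'n \cite{Kwapien} and dyadic splitting as in Enflo, Lindenstrauss and Pisier \cite{ELP}.

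\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Proposition \ref{prop:simplex} assigns a constant to each Jordan frame. By (\ref{eq:log}) with $t=1/2$, frames with a common member have constants within $O(\eps)$ of each other. Any two pure states are orthogonal to a common pure state, since their sum has rank less than $r$. So any two frames are linked in three such steps. Hence (\ref{eq:simplex}) and (\ref{eq:log}) hold for all frames with one constant $c\geq0$. Since $H\leq\ln r$, it remains to approximate $F$ on the pure states by an affine function with error $O(\eps\ln r)$. This can be done separately on each simple summand.

Consider the face belonging to an idempotent $P$ of rank $k\in\{2,3\}$. Let $g$ be an affine function on this face with $g\leq F$ and $g(P/k)=F(P/k)$. Every pure state of the face occurs in a decomposition $P=s_1+\dots+s_k$ into orthogonal pure states. By (\ref{eq:log}),
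\[
F(s_i)-g(s_i)\geq D_F(s_i,P/k)\geq c\ln k-O(\eps).
\]
By (\ref{eq:simplex}) the mean of the $k$ numbers on the left is $c\ln k+O(\eps)$, so each of them is $c\ln k+O(\eps)$. Thus, on the pure states of any face of rank at most three, $F$ is within $\delta=O(\eps)$ of an affine function. This settles the summands of rank at most three, which include the spin factors and the exceptional algebra.

Now consider the Hermitian $m\times m$ matrices over $\mathbb D$. For $x\in\mathbb D^m$ put $q(x)=|x|^2F(xx^*/|x|^2)$, with $q(0)=0$. On every two-dimensional subspace, $q(x)$ differs from a linear function of $xx^*$ by at most $\delta|x|^2$. Hence
\[
|q(x+y)+q(x-y)-2q(x)-2q(y)|\leq4\delta\bigl(|x|^2+|y|^2\bigr).
\]
For independent centered Gaussian vectors $X$ and $Y$ this gives
\begin{equation}\label{eq:gauss}
|\mathbb Eq(X+Y)-\mathbb Eq(X)-\mathbb Eq(Y)|\leq2\delta\,\mathbb E|X+Y|^2 .
\end{equation}

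Let $\sigma=\sum_{j=1}^N\mu_js_j$ be any decomposition into pure states, and write $\mu_js_j=x_jx_j^*$. Let $\zeta_j$ be independent isotropic Gaussian variables in $\mathbb D$ with $\mathbb E|\zeta_j|^2=1$, and put $X=\sum x_j\zeta_j$. The variance of $\operatorname{Re}(v^*X)$ is $v^*\sigma v/\dim_{\mathbb R}\mathbb D$, so the distribution of $X$ depends only on $\sigma$. Also $\mathbb Eq(x_j\zeta_j)=\mu_jF(s_j)$. Halving the sum repeatedly and using (\ref{eq:gauss}) at each level, we get
\[
\Bigl|\mathbb Eq(X)-\sum\mu_jF(s_j)\Bigr|\leq2\delta\lceil\log_2N\rceil .
\]
By Carath\'eodory's theorem applied to the points $(s_j,F(s_j))$, we can arrange that $N\leq2m^2$ without changing $\sigma$ or $\sum\mu_jF(s_j)$.

Let $F^+(\sigma)$ and $F^-(\sigma)$ be the supremum and the infimum of $\sum\mu_jF(s_j)$ over all decompositions of $\sigma$ into pure states. Then $F^+$ is concave, $F^-$ is convex, and $F^+-\beta\leq F^-$ with $\beta=4\delta\lceil\log_2(2m^2)\rceil$. By separation there is an affine function $g$ with $F^+-\beta\leq g\leq F^-$. On pure states $F^+=F^-=F$, so there $|F-g|\leq\beta=O(\eps\ln r)$.
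\end{proof}

For a continuous convex function $\psi$ on $[0,1]$, the function $F(\sigma)=\Tr\psi(\sigma)$ is convex, since by Jensen's inequality it is the maximum of $\sum\psi(\Tr(\sigma\circ s_i))$ over all Jordan frames. Assume that $\psi(0)=0$ and that $\psi$ is differentiable on $(0,1]$. If $s_1\perp s_0$ has non-zero eigenvalues $\mu_j$, then $D_F(s_0,ts_0+(1-t)s_1)$ depends on $s_1$ only through the term
\begin{equation}\label{eq:chi}
\sum_j\chi\bigl((1-t)\mu_j\bigr),\qquad\chi(x)=x\psi'(x)-\psi(x).
\end{equation}

\begin{example}
For $\psi(x)=-\sqrt{x/r}$ the term (\ref{eq:chi}) lies in $[0,1/2]$, while the regret grows like $t^{-1/2}$ as $t\to0$. So an $\eps$-local regret need not be at bounded distance from any multiple of information divergence. This is why Theorem \ref{thm:main} is stated for the generator.
\end{example}

\begin{proposition}
There is an absolute constant $k>0$ with the following property. On every Jordan state space of rank $r\geq3$ and for every $\eps>0$ there is a regret function $D_F$ that is $\eps$-local at every state and satisfies
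\[
\sup_C|F+cH-g|\geq k\eps\ln r
\]
for all real $c$ and all affine $g$.
\end{proposition}

\begin{proof}
By scaling we may take $\eps=1$. Put $b=r^{-1/2}$. Let $\psi(x)=0$ for $x\leq b$ and $\psi(x)=x\ln(x/b)-x+b$ for $x\geq b$, and let $F=\Tr\psi$. Then $\chi(x)=\max\{x-b,0\}$, so (\ref{eq:chi}) lies in $[0,1]$ and $D_F$ is 1-local at every state.

Restrict to the simplex spanned by one Jordan frame. After averaging over permutations we may assume that $g$ is constant there. Let $\sigma_j$ be the uniform mixture of $j$ members of the frame, and put $m=\lceil\sqrt r\,\rceil$ and $\theta=\ln m/\ln r<1$. The expression
\[
(1-\theta)\Phi(\sigma_1)+\theta\Phi(\sigma_r)-\Phi(\sigma_m)
\]
vanishes when $\Phi$ is constant and when $\Phi=H$. For $\Phi=F$ it equals $(1-\theta)\psi(1)$. Therefore
\[
\sup_C|F+cH-g|\geq\frac{1-\theta}{2}\Bigl(\frac{\ln r}{2}-1+r^{-1/2}\Bigr).
\]
The right side is positive for every $r\geq3$ and is asymptotic to $\frac18\ln r$.
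\end{proof}

\end{document}
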